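# Which Data to Share with a Generative AI Competitor

Claude

*Autonomous unpublished manuscript*

## Abstract

A content firm can profit from handing data to a GenAI competitor, because doing so discourages the competitor from buying expert data (Taitler et al., 2025). We ask *which* data the firm should hand over. In our Stackelberg game, a single stream of expert data covers the firm's topics at different rates, the competitor's cost may be private, and its storage is unbounded. For linear, exponential and power-law learning curves, we prove that an optimal policy alternates between keeping and sharing bands of topics, ordered by rate. It switches at most as often as a monopoly profit curve, built from the cost distribution and the data price, changes direction. When the cost is known, a firm that is paid shares the fastest topics, while a firm that pays shares one band, which can lie in the middle. For exponential curves, we characterize the cost distributions under which the firm ever pays to share, and those under which sharing the fastest topics is always optimal at price zero. For these curves we also determine exactly how much traffic sharing can recover: at best, between 17.7% and 18% of the market.

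## 1 Introduction

Publishers and GenAI platforms compete for the same users, yet publishers supply the platforms with training data. Taitler, Madmon, Tennenholtz and Ben-Porat [1] offer a striking explanation. A platform that receives data from a firm has less reason to hire outside experts, and may end up knowing less. The firm may therefore even pay to have its data taken.

In that model all data points are alike, so the firm only chooses a quantity. Real archives are uneven. A cooking site holds basic recipes that hired experts would reproduce within days, regional dishes that would take them months, and rarities they might never reach. Should the site give away the *head* of its archive, which experts cover fastest, the *tail*, or something in between?

The answer is not obvious, especially when the firm does not know what the platform pays its experts. A gift that stops a low-cost platform may be a pure loss against a high-cost one, and the effect of each topic depends on which others are shared.

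**Our Contribution** We extend the game of [1] to many topics and a private expert cost. We show that the firm acts like a monopolist: its policy sets the marginal value of each unit of expert data, and that value plays the role of a posted price. The resulting *profit curve* determines the form of the equilibrium.

**Theorem 1** (informal version of Theorem 2). *Suppose the learning curve is linear, exponential or a power law, and the profit curve rises at first and then changes direction $\ell$ times. Then the firm has an optimal policy that, read from tail to head, switches between keeping and sharing at most $\ell$ times, however many topics there are.*

For exponential learning curves, we derive three economic implications.

- **Costly Data Sharing (Proposition 1).** Sharing a uniform fraction of the data never raises the firm's traffic. Selective sharing is worth paying for in some market exactly when the monopoly revenue curve decreases somewhere.
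- **Sharing the Head (Proposition 2).** At price zero, sharing the head is optimal in every market exactly when the revenue curve is quasi-concave.
- **The Value of Sharing (Proposition 3).** We find the most traffic attainable by a firm that would otherwise keep a share $t$. For small $t$ it is $(1+o(1))\,t\ln(1/t)/\ln\ln(1/t)$.

We also show that the bound of $\ell$ switches is attained for every even $\ell$, and compute the gain under a scaling law when the cost is known.

**Related Work** The closest work is [1], whose timing, utilities and tie-breaking rule we adopt. It treats homogeneous data and a known cost, and lists incomplete information as a future direction. Tsoy and Konstantinov [2] and Colin-Mourre et al. [3] study competitors who share homogeneous training data. Gradwohl and Tennenholtz [4] study the sale of consumer data to a competitor, and Achim [5] studies property rights over training data. To our knowledge, earlier work does not determine which data best deters a rival's data purchases.

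Sharing technology to deter a rival's research goes back to Gallini [6]. The observation that a sender can pre-empt a receiver's learning by supplying it herself, which we use in Proposition 5, appears in Matysková and Montes [7]. Our exponential curve is a Poisson version of Hutter's model [8], and revenue curves come from auction theory [9]. The interpolation technique behind Theorem 2 is classical in the theory of Chebyshev systems [10].

## 2 Model

**Overview** A content firm (*Firm*) chooses how much of each topic to share with a platform (*GenAI*). GenAI then buys expert data. A user visits Firm when GenAI lacks the data point she needs.

**Notations** A *market* consists of $n$ topics, with popularities $p_i>0$ summing to one and *rates* $0<q_1<\dots<q_n$. The rate measures how quickly experts cover the topic. If experts follow user demand, the fastest topics are also the most popular.

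A *policy* $\alpha\in[0,1]^n$ shares a fraction $\alpha_i$ of topic $i$. GenAI pays $m\in\mathbb R$ per unit of shared volume $\sum_i p_i\alpha_i$, so $m<0$ means that Firm pays. Traffic is worth $r^f>0$ to Firm and $r^g>0$ to GenAI. Expert data costs $c>0$ per unit, and we write $\kappa=c/r^g$. Firm knows only the distribution of $\kappa$, given by $Q(z)=\Pr[\kappa\ge z]$. A known cost is the case of a point mass.

**Timing and Utilities** Firm picks $\alpha$. GenAI sees $\alpha$ and $c$, and buys $x\ge0$ units of expert data. If $T(\alpha,x)$ is Firm's traffic, the utilities of Firm and GenAI are

$$U=r^fT(\alpha,x)+m\sum_ip_i\alpha_i,\qquad V=r^g\big(1-T(\alpha,x)\big)-cx-m\sum_ip_i\alpha_i .$$

**Solution Concept** GenAI plays its smallest best response $x^\star(\alpha,\kappa)$. We write $T_\alpha(\kappa)=T(\alpha,x^\star(\alpha,\kappa))$, so $T_0(\kappa)$ is the traffic without sharing. In equilibrium Firm plays an *optimal* policy, one that maximizes $\mathbb E[U]$ against this response.

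**Traffic Function** We take

$$T(\alpha,x)=\sum_{i}p_i(1-\alpha_i)\,S(q_ix),$$

where $S(q_ix)$ is the probability that experts have missed a given point of topic $i$. We consider three *learning curves* $S$.

- *Linear:* $S(y)=\max\{1-y,0\}$. Experts never repeat a point until its topic is exhausted. One topic of rate $1$ gives the traffic $(1-\alpha)(1-x)$ of [1].
- *Exponential:* $S(y)=e^{-y}$. Experts sample points independently.
- *Power law:* $S(y)=(1+y)^{-\beta}$ with $\beta>0$.

**Model Assumptions**

- **GenAI accepts the offer and cannot steer the experts.** As in [1], Firm makes a single binding offer, and expert data may duplicate shared data.
- **Storage is unbounded.** We drop the constraint $x\le1-\alpha$ of [1]. Sharing can then help Firm only by making expert data less valuable. The forced-completion equilibrium of [1], which relies on that constraint, is outside our scope.

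**Example 1.** Take the linear curve with $p=(0.4,0.2,0.4)$, $q=(0.5,1,5)$, $r^f=r^g=1$, a known cost $c=0.2$ and $m=-0.2$.

1. **No sharing.** GenAI buys $x=1$, giving $U=0.2$ and $V=0.6$.
2. **Sharing the head.** Under $\alpha=(0,1,1)$ GenAI buys nothing, giving $U=0.28$ and $V=0.72$.
3. **Equilibrium.** Under $\alpha=(0,1,0)$ GenAI buys $x=0.2$, giving $U=0.32$ and $V=0.64$. Firm pays to share only the middle topic, and leaves GenAI to learn the head at its own expense.

## 3 Equilibrium Characterization

We solve the game backward. Let $g_\alpha(x)=-\partial_xT(\alpha,x)$, taken as a right derivative, be the marginal value of expert data. Define the *revenue curve* and the *profit curve* by

$$R(z)=z\,Q(z),\qquad \Pi(z)=r^fR(z)-mz .$$

GenAI declines a unit of marginal value $z$ with probability $Q(z)$, and Firm then keeps traffic $z$. Firm thus earns what a monopolist would earn by posting the price $z$ to a buyer of value $\kappa$.

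**Lemma 1.** *GenAI buys $x^\star(\alpha,\kappa)=\min\{x\ge0:g_\alpha(x)\le\kappa\}$. An optimal policy exists, and every policy satisfies*

$$\mathbb E[U]=m+\int_0^\infty\Pi\big(g_\alpha(x)\big)\,dx. \tag{1}$$

With one linear topic of rate $1$, a known $\kappa<1$ and $m=0$, the maximizer of (1) is $\alpha=1-\kappa$. This is the indifference threshold $R_G$ of [1].

If $m\ge r^f$, then $\Pi\le0$ and sharing everything is optimal. We therefore assume $m<r^f$. The objective (1) need not be concave, but its maximizers follow the shape of $\Pi$.

**Definition 1.** The curve $\Pi$ *has $\ell$ turns* if there are $0=z_0<z_1\le\dots\le z_\ell<z_{\ell+1}=\infty$ such that, on $(z_j,z_{j+1})$, it is nondecreasing for even $j$ and nonincreasing for odd $j$. A downward jump between two rising pieces is recorded as $z_j=z_{j+1}$.

**Definition 2.** A policy *has $\ell$ cutoffs* if there are $0=\theta_0<\theta_1\le\dots\le\theta_\ell\le\theta_{\ell+1}=\infty$ such that, whenever $q_i\in(\theta_j,\theta_{j+1})$, we have $\alpha_i=0$ for even $j$ and $\alpha_i=1$ for odd $j$. A topic lying at a cutoff may be shared in part. A *head policy* is a policy with one cutoff.

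**Theorem 2.** *Let $m<r^f$ and suppose that $\Pi$ has $\ell$ turns. In every market:*

1. *With the exponential or a power-law curve, every optimal policy has $\ell$ cutoffs.*
2. *With the linear curve, some optimal policy has $\ell$ cutoffs.*

The proofs appear in Appendix A. For part 1, we perturb a policy with too many switches so that the purchases at the costs $z_1,\dots,z_\ell$ stay fixed. Descartes' rule of signs then forces $g_\alpha$ to rise wherever $\Pi$ rises and to fall wherever $\Pi$ falls.

Three cases deserve mention.

- **Known cost and $m\ge0$.** There is one turn, at $\kappa$, so Firm shares the head.
- **Known cost and $m<0$.** There are two turns, $z_1=z_2=\kappa$, so Firm shares a single band. Example 1 shows that it can lie strictly in the middle.
- **A nondecreasing hazard rate $\lambda$ and $m\ge0$.** Here $\Pi'(z)=r^fQ(z)(1-z\lambda(z))-m$ changes sign once, so Firm shares the head. This covers uniformly and exponentially distributed costs.

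## 4 Economic Implications of Selective Sharing

Throughout this section the learning curve is exponential. The proofs appear in Appendix B.

**Costly Data Sharing** Once experts can repeat themselves, the uniform sharing of [1] stops raising Firm's traffic. Choosing the topics restores the effect.

**Proposition 1.**

1. *If $\alpha_1=\dots=\alpha_n$, then $T_\alpha(\kappa)\le T_0(\kappa)$ for every $\kappa$.*
2. *Suppose $n\ge2$ and $\kappa\le\bar\kappa<\sum_ip_iq_i$ almost surely. For all $m<0$ close enough to zero, every optimal policy is nonzero, and both players strictly prefer it to no sharing.*
3. *Fix the cost distribution. A nonzero policy is optimal in some market at some price $m<0$ if and only if $R$ is not nondecreasing.*

A nondecreasing $R$ forces $\mathbb E[\kappa]=\infty$. Hence every cost distribution with a finite mean admits costly sharing in some market.

**Sharing the Head** Head policies are simple to write into a contract, and the best one is found by a one-dimensional search. At price zero, the sufficient condition given by Theorem 2 is also necessary.

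**Proposition 2.** *Let $m=0$ and fix the cost distribution. Every market has an optimal head policy if and only if $R$ is quasi-concave.*

**The Value of Sharing** In [1], sharing can lift Firm from no traffic to almost the whole market. Independent sampling limits this effect. For $t\in(0,1)$, let $\Phi(t)$ be the supremum of $T_\alpha(\kappa)$ over all markets, policies and costs with $T_0(\kappa)=t$. Write $A(u)=(1-u)\ln(1/u)$ and $B(v)=v\ln(1/v)$.

**Proposition 3.** *The value $\Phi(t)$ is the supremum of the $s\in(0,1)$ for which some $u,v\in(0,1)$ satisfy*

$$su+(1-s)v=t,\qquad sA(u)\le(1-s)B(v). \tag{2}$$

*Each such $s$ is attained with at most two topics. Moreover,*

$$0.177<\sup_t\big(\Phi(t)-t\big)\le0.18,\qquad \Phi(t)=(1+o(1))\,\frac{t\ln(1/t)}{\ln\ln(1/t)}\quad\text{as }t\to0 .$$

These bounds hold for each realized cost. Firm therefore never pays more than $0.18\,r^f$ in total, whatever it believes about $c$. Since $T$ is also the fraction of queries that GenAI cannot answer, the proposition measures how much a gift of correct data can degrade a rational platform.

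## 5 Sensitivity Analysis

We first vary the cost distribution. Irregular distributions can require many bands, and restricting Firm to head policies can be expensive.

**Proposition 4.** *Let $m=0$.*

1. *For every even $\ell\ge2$, there are a profit curve with $\ell$ turns and a market with the exponential curve in which no optimal policy has fewer than $\ell$ cutoffs.*
2. *If the cost takes $k$ values, the best head policy obtains at least $1/k$ of the optimal expected traffic, under all three curves. For the linear curve this factor is tight.*

We next vary the speed of learning. Here we allow countably many topics with distinct positive rates, listed in any order, so that GenAI's error can follow a scaling law.

**Proposition 5.** *Take the exponential curve, and suppose $T(0,x)\sim Cx^{-\nu}$ as $x\to\infty$, where $C,\nu>0$. Then*

$$\lim_{\kappa\to0}\frac{\sup_\alpha T_\alpha(\kappa)}{T_0(\kappa)}=\frac{1+\nu}{\Gamma(2+\nu)^{1/(1+\nu)}} .$$

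Against cheap experts of known cost, the gain thus depends only on the scaling exponent. The factor is about $1.24$ at $\nu=1/2$, equals $\sqrt2$ at $\nu=1$, and tends to $e$ as $\nu\to\infty$.

## 6 Conclusions and Future Work

We studied which data a firm should share with a GenAI competitor. The firm should rank its topics by how fast experts would reach them, and then share whole bands. The number of bands is controlled by a monopoly profit curve, and is at most one when the cost is known.

Several questions remain open. The results of Section 4 are proved only for the exponential curve. With several expert streams, topics no longer have a single ranking. A storage limit would add the second channel of deterrence found in [1]. Finally, Firm might screen GenAI by offering a menu of bands.

## A Complete Equilibrium Analysis

Let $f_i(x)=-q_iS'(q_ix)$, so that $g_\alpha=\sum_ip_i(1-\alpha_i)f_i$. Each $f_i$ is nonnegative, nonincreasing and right-continuous, and has integral one.

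**Proof of Lemma 1.** The utility $V$ is concave in $x$, with right derivative $r^g(g_\alpha(x)-\kappa)$. This gives the formula for $x^\star$. Consequently,

$$T_\alpha(\kappa)=\int_{x^\star}^\infty g_\alpha=\int_0^\infty g_\alpha\,\mathbf 1\{g_\alpha\le\kappa\},\qquad \sum_ip_i\alpha_i=1-\int_0^\infty g_\alpha .$$

Taking expectations gives (1). The function $Q$ is nonincreasing and left-continuous, so $R$ and $\Pi$ are left-continuous and upper semicontinuous. Since $|\Pi(g_\alpha)|\le(r^f+|m|)g_0$, Fatou's lemma shows that (1) is upper semicontinuous in $\alpha$. The optimal policies therefore form a nonempty compact set. ∎

We use two classical forms of Descartes' rule [11], with zeros counted by multiplicity.

- A nonzero sum $\sum_jb_je^{-a_jx}$ with $a_0<a_1<\cdots$ has at most as many real zeros as $(b_j)$ has sign changes.
- A nonzero Laplace transform $\int_0^\infty\varphi(t)e^{-tx}dt$ has at most as many zeros in its open half-line of convergence as $\varphi$ has sign changes.

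**Lemma 2.** *Take the exponential or a power-law curve, topics $i_0<\dots<i_\ell$, and points $x_1\ge\dots\ge x_\ell\ge0$. There are $b_0,\dots,b_\ell$ with $(-1)^jb_j>0$ such that $h=\sum_jb_jf_{i_j}$ is positive for large $x$, and its zeros in $[0,\infty)$ are exactly $x_1,\dots,x_\ell$, with multiplicity.*

*Proof.* The prescribed zeros impose $\ell$ homogeneous linear conditions on $\ell+1$ unknowns, so there is a solution $b\ne0$.

For the exponential curve, the first rule forces $b$ to alternate strictly and excludes further zeros. Normalize so that $b_0>0$. The slowest exponential dominates for large $x$, so $h$ is eventually positive.

For a power law, we have for $x>-1/q_n$ that

$$h(x)=\frac1{\Gamma(\beta)}\int_0^\infty t^\beta\varphi(t)e^{-tx}\,dt,\qquad\varphi(t)=\sum_jb_j\,q_{i_j}^{-\beta}e^{-t/q_{i_j}} .$$

By the two rules, $\varphi$ changes sign exactly $\ell$ times on $(0,\infty)$, the sequence $b$ alternates strictly, and $h$ has no further zeros. Normalize so that $b_0>0$. For large $t$, the function $\varphi$ has the sign of $b_\ell$, namely $(-1)^\ell$. Hence $\varphi(t)>0$ for small $t>0$, and so $h(x)>0$ for large $x$. ∎

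**Proof of Theorem 2.** Call $i_0<\dots<i_\ell$ an *alternation* of $\alpha$ if $\alpha_{i_j}>0$ for even $j$ and $\alpha_{i_j}<1$ for odd $j$.

A policy with no alternation has $\ell$ cutoffs. To see this, pick the first topic with $\alpha_i>0$, then the first later topic with $\alpha_i<1$, and so on. At most $\ell$ topics are picked. Their rates, padded with $\infty$, serve as the cutoffs. It therefore suffices to exclude alternations.

*Part 1.* Since $m<r^f$ and $Q(0+)=1$, we have $\Pi(z)>0$ for small $z>0$. By (1), keeping a little data is better than sharing everything. So for an optimal $\alpha$, the function $g=g_\alpha$ is positive and continuous, and decreases strictly to zero.

Suppose that $\alpha$ has an alternation. Put $x_j=x^\star(\alpha,z_j)$ for $1\le j\le\ell$, together with $x_0=\infty$ and $x_{\ell+1}=0$. Take $b$ and $h$ from Lemma 2, and replace each $\alpha_{i_j}$ by $\alpha_{i_j}-\varepsilon b_j/p_{i_j}$. For small $\varepsilon>0$ this is a feasible policy. Its marginal value $\tilde g=g+\varepsilon h$ is again positive and strictly decreasing.

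For $1\le j\le\ell$ we have $\tilde g(x_j)=g(x_j)\le z_j$, with equality if $x_j>0$. Both functions are therefore below $z_j$ on $(x_j,\infty)$ and above $z_j$ on $[0,x_j)$. It follows that for $0\le j\le\ell$ and $x\in(x_{j+1},x_j)$, both $g(x)$ and $\tilde g(x)$ lie in $(z_j,z_{j+1})$. Exactly $j$ zeros of $h$ lie to the right of such an $x$, so $h(x)$ has sign $(-1)^j$. By Definition 1,

$$\Pi(\tilde g(x))\ge\Pi(g(x))\quad\text{for all but finitely many }x .$$

It remains to find an interval on which the inequality is strict. On $(0,g(x_1))$ the curve $\Pi$ is nondecreasing and nonconstant, because it is positive near zero and $\Pi(0+)=0$. So this interval contains a point $z$ such that $\Pi(a)<\Pi(a')$ whenever $0<a<z<a'<z_1$. Let $g(\bar x)=z$. Then $\bar x>x_1$, so $\tilde g(\bar x)>z$. Hence $g<z<\tilde g$ on an interval just to the right of $\bar x$. By (1) the new policy is strictly better, a contradiction.

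*Part 2.* Let $G_i=\sum_{j\le i}p_jq_j(1-\alpha_j)$ and $w_i=1/q_i-1/q_{i+1}>0$, where $1/q_{n+1}=0$. For the linear curve, (1) reads

$$\mathbb E[U]=m+\sum_iw_i\,\Pi(G_i). \tag{3}$$

Let $\Lambda$ be a continuous function with slope $(-1)^j$ on $(z_j,z_{j+1})$. Among the optimal policies, choose one that maximizes $\sum_i\Lambda(G_i)$. Suppose it has an alternation, and put $i_{\ell+1}=n+1$.

For even $j$, let $e_j$ be the last index in $[i_j,i_{j+1})$ with $\alpha_{e_j}>0$. Then $e_j=n$ or $\alpha_{e_j+1}<1$. So $G_{e_j}$ can be raised slightly while all other $G_i$ stay fixed. For odd $j$, let $e_j$ be the last index in $[i_j,i_{j+1})$ with $\alpha_{e_j}<1$. Then $G_{e_j}$ can likewise be lowered alone, and $G_{e_j}>G_{e_{j-1}}$.

No such move can weakly raise $\Pi$ while strictly raising $\Lambda$. Since $\Pi$ is left-continuous, and continuous at zero, we obtain:

- $G_{e_0}\notin[0,z_1)$;
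- $G_{e_j}\notin(z_j,z_{j+1}]$ for odd $j$;
- $G_{e_j}\notin(z_j,z_{j+1})$ for even $j$.

The $G_i$ are nondecreasing, so induction gives $G_{e_j}\ge z_{j+1}$ for even $j$ and $G_{e_j}>z_{j+1}$ for odd $j$. At $j=\ell$ this contradicts $z_{\ell+1}=\infty$. ∎

In Example 1, formula (3) gives $U=-0.2+\Pi(G_1)+0.8\,\Pi(G_2)+0.2\,\Pi(G_3)$, where $G_1\le0.2$, $G_2\le0.4$ and $G_3\le G_2+2$. This is at most $0.32$ if $G_2\le0.2$ and at most $0.2$ otherwise, which confirms the stated equilibrium.

## B Omitted Proofs (Sections 4 and 5)

### B.1 Markets with small topics

Take the exponential curve. Write $\tau(y,\kappa)$ for $T_\alpha(\kappa)$ as a function of the kept masses $y_i=p_i(1-\alpha_i)$. It is continuous in $y$. If $\kappa>g_\alpha(0)$, then $\partial\tau/\partial y_i=1$. If $\kappa<g_\alpha(0)$, differentiating $g_\alpha(x^\star)=\kappa$ gives

$$\frac{\partial\tau}{\partial y_i}=e^{-q_ix^\star}\Big(1-\frac{q_i}{\bar q}\Big),\qquad \bar q=\frac{\sum_jy_jq_j^2e^{-q_jx^\star}}{\sum_jy_jq_je^{-q_jx^\star}}\in[q_1,q_n]. \tag{4}$$

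For $Z>0$ and $\rho>1$, define

$$\Psi_Z(\rho)=Q(Z)-(\rho-1)\,\mathbb E\big[(\kappa/Z)^\rho\,\mathbf 1\{\kappa<Z\}\big].$$

**Lemma 3.** *Suppose $Z$ is not an atom of $\kappa$, and $1<\rho_2<\dots<\rho_n$ satisfy $\Psi_Z(\rho_i)\neq0$. Consider the market with $q_1=Z$, and with $q_i=\rho_iZ$ and $p_i=\varepsilon$ for $i\ge2$. For small $\varepsilon$ and each $i\ge2$:*

1. *If $\Psi_Z(\rho_i)<0$, sharing topic $i$ alone raises expected traffic.*
2. *If $Q(Z)>0$ and $m=0$, every optimal policy has $\alpha_i=0$ when $\Psi_Z(\rho_i)>0$, and $\alpha_i=1$ when $\Psi_Z(\rho_i)<0$.*

*Proof.* Let $F(y)=\mathbb E[\tau(y,\kappa)]$, which does not depend on $\varepsilon$, and let $y^*=(1,0,\dots,0)$. The partial derivatives of $\tau$ are uniformly bounded. As $y\to y^*$, the $i$-th tends to $1$ if $\kappa>Z$, and to $(1-\rho_i)(\kappa/Z)^{\rho_i}$ if $\kappa<Z$. By dominated convergence, the difference quotients of $F$ in coordinate $i$ tend to $\Psi_Z(\rho_i)$ as both endpoints approach $y^*$. So near $y^*$, the function $F$ is strictly monotone in $y_i$, in the direction given by the sign of $\Psi_Z(\rho_i)$. This proves part 1.

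If $Q(Z)>0$, then $F(y_1,0,\dots,0)=\mathbb E[\min\{y_1,\kappa/Z\}]$ increases strictly on $[0,1]$. By continuity, the optimal $y$ converge to $y^*$ as $\varepsilon\to0$. Part 2 now follows from the same monotonicity. ∎

To determine the sign of $\Psi$, consider the weighted average

$$H_\rho(Z)=(\rho-1)Z^{1-\rho}\int_0^ZR(z)z^{\rho-2}\,dz .$$

Fubini's theorem gives $H_\rho(Z)=\frac{\rho-1}{\rho}Z\,\mathbb E[\min\{\kappa/Z,1\}^\rho]$. Therefore

$$\Psi_Z(\rho)=\frac\rho Z\big(R(Z)-H_\rho(Z)\big).$$

The function $H_\rho$ is locally absolutely continuous, with $H_\rho'=(\rho-1)(R-H_\rho)/Z$ almost everywhere. Also $H_\rho\to R$ pointwise as $\rho\to\infty$, because $R$ is left-continuous. Since $\kappa$ has at most countably many atoms, we obtain the following.

**Observation 1.** *Let $0<a<b$ and $R(a)\ne R(b)$. For every large $\rho$, there is a non-atom $Z\in(a,b)$ at which $\Psi_Z(\rho)$ has the sign of $R(b)-R(a)$.*

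### B.2 Proof of Proposition 1

*Part 1.* Let $x$ and $x_0$ be the purchases with and without sharing, so $x\le x_0$. If $x_0=0$, then $T_0(\kappa)=1$ and we are done. Otherwise $g_0(x_0)=\kappa$. The function $T(0,\cdot)$ is log-convex, so $T(0,\cdot)/g_0$ is nondecreasing. A uniform policy scales $T$ and $g$ by the same factor, and hence

$$T(\alpha,x)=g_\alpha(x)\frac{T(0,x)}{g_0(x)}\le\kappa\,\frac{T(0,x_0)}{g_0(x_0)}=T_0(\kappa).$$

*Part 2.* Share a fraction of topic $n$ small enough that $g_\alpha(0)>\bar\kappa$. Along the way $\bar q<q_n$, so by (4) traffic rises strictly for every cost. For small $|m|$ this policy is strictly better than $\alpha=0$. GenAI strictly gains from any nonzero policy when $m\le0$, since it can keep its purchase unchanged.

*Part 3.* If $R$ is nondecreasing and $m<0$, then $\Pi$ has zero turns, and Theorem 2 gives $\alpha=0$. Otherwise, Observation 1 gives a non-atom $Z$ and a ratio $\rho$ with $\Psi_Z(\rho)<0$. By Lemma 3(1), sharing raises expected traffic in some market. It remains profitable for $m<0$ close to zero. ∎

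### B.3 Proof of Proposition 2

A quasi-concave $R$ has zero turns or one turn, so Theorem 2 applies.

Conversely, suppose that $a<b<d$ and $R(b)<\min\{R(a),R(d)\}$. Observation 1 gives $\rho$ and $z'\in(a,b)$ with $R(z')<H_\rho(z')$. The set $\{R<H_\rho\}$ is open, because $R$ is upper semicontinuous. Let $z''\in(z',d]$ be maximal such that $R<H_\rho$ on $[z',z'')$.

We claim that $R$ is not nonincreasing on $[z',z'']$. If $z''=d$, this follows from $R(b)<R(d)$. If $z''<d$, then $R(z'')\ge H_\rho(z'')$ by maximality. Now $H_\rho(z'')$ is an average of $H_\rho(z')$, with positive weight, and of the values of $R$ on $[z',z'']$. Since $H_\rho(z')>R(z')$, a nonincreasing $R$ would give $H_\rho(z'')>R(z'')$. This proves the claim.

Applying Observation 1 again gives $\rho'>\rho$ and a non-atom $Z\in(z',z'')$ with $\Psi_Z(\rho')>0$. We also have $\Psi_Z(\rho)<0$ and $Q(Z)\ge Q(d)>0$. By Lemma 3(2), there is a three-topic market in which every optimal policy has $\alpha_2=1$ and $\alpha_3=0$. No such policy is a head policy. ∎

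### B.4 Proof of Proposition 3

*Necessity of (2).* Let $x_0>0$ and $x$ be the purchases without and with sharing. Put $u_i=e^{-q_ix_0}$ and $\eta_i=(1-\alpha_i)e^{-q_ix}$. Then $t=\sum_ip_iu_i$, and the new traffic is $s=\sum_ip_i\eta_i$. By Lemma 1,

$$\sum_ip_iq_i\eta_i\le\kappa=\sum_ip_iq_iu_i .$$

Multiply by $x_0$ and use $\eta_i-u_i=\eta_i(1-u_i)-(1-\eta_i)u_i$. This gives

$$\sum_ip_i\eta_iA(u_i)\le\sum_ip_i(1-\eta_i)B(u_i).$$

In particular $s<1$, and we may assume $s>0$. Let $u$ and $v$ be the averages of the $u_i$ under the weights $p_i\eta_i/s$ and $p_i(1-\eta_i)/(1-s)$, respectively. Since $A$ is convex and $B$ is concave, Jensen's inequality yields (2).

*Sufficiency.* Given (2), take two topics with popularities $s$ and $1-s$ and rates $\ln(1/u)$ and $\ln(1/v)$, merged if $u=v$. Set $\kappa=sB(u)+(1-s)B(v)$. Without sharing, GenAI buys $x=1$ and the traffic is $t$. If Firm shares the second topic, then $g_\alpha(0)=s\ln(1/u)\le\kappa$ by (2). GenAI buys nothing, and the traffic is $s$.

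*The additive bound.* Let $\lambda=15/13$. By (2),

$$s-t\le s\big[1-u-\lambda A(u)\big]+(1-s)\big[\lambda B(v)-v\big].$$

The second bracket is at most $\lambda e^{-1-1/\lambda}<0.179$. With $y=\ln(1/u)$, the first equals $(1-e^{-y})(1-\lambda y)$. When positive, it is at most $2y(1-\lambda y)/(2+y)$. This is below $0.18$, because $2\lambda y^2-1.82y+0.36$ has negative discriminant.

For the lower bound, take $u=0.68$, $v=0.15$ and $s=B(v)/(A(u)+B(v))$. Then $s-t=0.1778\ldots$

*The asymptotics.* Let $t\le1/e$ and $L=\ln(1/t)$, and suppose that (2) holds with $\gamma=s/t>1$. Then $u\le1/\gamma$, so $sA(u)\ge t(\gamma-1)\ln\gamma$. Also $(1-s)B(v)\le B((1-s)v)\le B(t)=tL$. Hence $(\gamma-1)\ln\gamma\le L$, which gives $\gamma\le(1+o(1))L/\ln L$.

Conversely, fix $\varepsilon\in(0,1)$ and take $u=1/L$, $s=(1-\varepsilon)tL/\ln L$ and $v=(t-su)/(1-s)$. Then $v\sim t$ and $(1-s)B(v)\sim tL$, while $sA(u)\le(1-\varepsilon)tL$. So (2) holds for small $t$. ∎

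### B.5 Proof of Proposition 4

*Part 1.* Let $\ell=2k$ and let $N$ be large. For $j=1,\dots,k$, put probability $4N^{-j}$ on $\kappa=\exp(-N^{-j})$. Spread the remaining probability so that $Q(z)=Q(1)\min\{1,2/z\}$ for $z\ge1$. Then $R$ is nondecreasing apart from $k$ downward jumps, so $\Pi$ has $\ell$ turns. Moreover,

$$\Psi_1(\rho)=Q(1)-4(\rho-1)\sum_{j=1}^kN^{-j}e^{-\rho N^{-j}} .$$

Take $\rho=N^{i/2}$ for $i=1,\dots,2k+1$. As $N\to\infty$, the value $\Psi_1(\rho)$ tends to $1$ for odd $i$, and to $1-4/e<0$ for even $i$. By Lemma 3(2), there is a market in which every optimal policy contains the pattern $0,1,0,\dots,1,0$ with $\ell$ switches. This pattern needs $\ell$ cutoffs.

*Part 2.* Under an optimal policy, some cost value contributes at least $1/k$ of the expected traffic. By Theorem 2, a head policy maximizes the traffic against that value alone. This gives the guarantee.

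For tightness, let $N\ge3$ and let the cost take the values $\kappa_j=N^{2j}$, with $Q(\kappa_j)=N^{1-j}$ for $j=1,\dots,k$. Thus $R(\kappa_j)=N^{j+1}$. Take $k$ linear topics with $w_i=\delta N^{-i-1}$ and $p_iq_i=2\kappa_i$. These conditions determine $q$ and $p$, and we choose $\delta$ so that $\sum_ip_i=1$.

By (3), the feasible choice $G_i=\kappa_i$ gives expected traffic $k\delta$. A head policy keeps all topics before some $j$ and shares all topics after $j$. For $i<j$ we have $G_i\in(\kappa_i,3\kappa_i]$, so $w_iR(G_i)\le3\delta/N$. For $i\ge j$ we have $G_i=G_j\le3\kappa_j$, so $w_iR(G_i)\le\delta N^{j-i}$. The total is at most $(1+o(1))\delta$ as $N\to\infty$. ∎

### B.6 Proof of Proposition 5

Let $M(\theta)=\sum_{q_i\le\theta}p_i$ and $D(\theta)=\sum_{q_i\le\theta}p_iq_i$, and write $T^*=\sup_\alpha T_\alpha(\kappa)$.

If $D(\theta)\le\kappa$, sharing all topics of rate above $\theta$ deters every purchase, so $T^*\ge M(\theta)$. In the other direction, the numbers $\eta_i\in[0,1]$ of Section B.4 satisfy $\sum_ip_iq_i\eta_i\le\kappa$ under every policy. Hence

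$$\sum_ip_i\eta_i\le\sum_ip_i\max\{1-q_i/\theta,0\}+\frac\kappa\theta=M(\theta)+\frac{\kappa-D(\theta)}\theta .$$

So $T^*\le M(\theta)$ whenever $D(\theta)\ge\kappa$.

Karamata's Tauberian theorem [12] states that $\int e^{-qx}dM(q)\sim Cx^{-\nu}$ as $x\to\infty$ implies $M(\theta)\sim C\theta^\nu/\Gamma(1+\nu)$ as $\theta\to0$. Integration by parts then gives $D(\theta)\sim C\nu\,\theta^{1+\nu}/\Gamma(2+\nu)$.

Since $g_0$ is monotone, the monotone density theorem [12] gives $g_0(x)\sim C\nu x^{-1-\nu}$. The no-sharing purchase $x_0$ therefore satisfies $\kappa\sim C\nu x_0^{-1-\nu}$ and $T_0(\kappa)\sim Cx_0^{-\nu}$.

Apply the two bounds on $T^*$ with $\theta=(1\pm\varepsilon)\,\Gamma(2+\nu)^{1/(1+\nu)}/x_0$. Letting $\kappa\to0$ and then $\varepsilon\to0$ gives

$$\frac{T^*}{T_0(\kappa)}\to\frac{\Gamma(2+\nu)^{\nu/(1+\nu)}}{\Gamma(1+\nu)}=\frac{1+\nu}{\Gamma(2+\nu)^{1/(1+\nu)}}.\qquad∎$$
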